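# Optimal Learning Curves for Federated Edge Learning over a Limited Uplink

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine the best learning curve attainable by gradient-based federated edge learning over a limited uplink, for generalized linear models with Gaussian features and a Gaussian prior in the large-system limit. Suppose that an error-free round can lower the mean-squared error from $D$ to $\varphi(D)$. We prove that with $R$ nats per parameter per round, the optimal curve obeys $D\mapsto\varphi(D)+e^{-2R}(D-\varphi(D))$. The converse covers every sparsifier, error-accumulation rule, channel code, temporal decoder and server update. A linear over-the-air scheme attains it at full bandwidth under a received-power constraint. For ridge regression with condition number $\kappa$, the optimal contraction factor is $q^2+(1-q^2)e^{-2R}$, where $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. We also obtain the minimum total rate and received energy needed for a given accuracy, the optimal curve under linear compression, and a bound on the benefit of local steps.

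## I. Introduction

In federated edge learning (FEEL), devices repeatedly upload gradients to a parameter server (PS), and the uplink limits the speed of training. Over-the-air schemes compress the gradients and let the channel add them [1]. Fan, Yuan and Zhang [2] observed that successive aggregates are strongly correlated. They postulated a Markov model and showed experimentally that a decoder built on it, called TSA-GA, trains much faster. See [3] for a recent study of such correlations. These works raise a basic question: how fast can a model be trained over a given uplink when the past is exploited in the best possible way?

This is not an ordinary source-coding problem. What the PS decodes determines the next model, and hence the next gradient, so the statistics of the source depend on the code.

Existing theory answers parts of the question. Order-wise limits are known for over-the-air optimization [4] and for worst-case compressors in a given class [5]. There are tight rates for particular error-feedback algorithms [6] and lower bounds under adversarial relative errors [7]. Rate schedules have been optimized for a quantized form of approximate message passing (AMP) [8]. A single worker that may evaluate gradients at points unknown to the PS loses nothing above a finite rate [9]. With an unlimited uplink, AMP is optimal among general first-order methods [10], [11]. To our knowledge, the optimal curve over all encoders was not known at any finite rate when gradients are evaluated at broadcast models.

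In this paper, we find that curve for generalized linear models with Gaussian features. With $R_t$ nats per parameter in round $t$, it is

$$D_{t+1}=\varphi(D_t)+e^{-2R_t}\big(D_t-\varphi(D_t)\big),\qquad D_1=1. \tag{1}$$

Consequently, reaching error $D$ costs exactly $\frac12\int_D^1 du/(u-\varphi(u))$ nats per parameter. For linear compression by a factor $k$ at high signal-to-noise ratio (SNR), the optimal curve is a $k$-term moving average, attained by cycling through the coordinates.

The converse shows that every protocol, however discontinuous, is dominated by a code for tracking a Gaussian random walk. It uses Gaussian conditioning [12], [13], the orthogonalization argument of [11], and the entropy-power argument of sequential rate-distortion theory [14], [15]. A single step of (1) has the form of the remote rate-distortion function [16]. Our algorithm is a damped version of generalized AMP [17] that transmits innovations, as in [18].

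Section II describes the system model, and Section III derives the law of the gradients. Section IV gives the algorithm. Section V states the main theorems, and Section VI concludes. The proofs are in the appendices.

## II. System Model

### A. Learning Task

The unknown parameter is $\theta\sim\mathcal N(0,I_N)$. The feature matrix $X\in\mathbb R^{K\times N}$ has independent $\mathcal N(0,1)$ entries. Let

$$z=X\theta/\sqrt N+\sigma n,\qquad n\sim\mathcal N(0,I_K),\quad \sigma>0.$$

The label vector $b$ is obtained by passing the entries of $z$ independently through an arbitrary fixed channel. For example, $b=z$ is linear regression and $b=\operatorname{sign}(z)$ is probit classification.

Each of $M$ devices holds $K/M$ rows $X_m$ and their labels $b_m$. The *error* of a model $\vartheta$ is $\|\vartheta-\theta\|^2/N$. We let $N\to\infty$ with $K/N\to\alpha\in(0,\infty)$, keeping $M$ and the number of rounds $T$ fixed.

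### B. Local Computation

The downlink is error-free. In round $t$, all devices know the past channel outputs $y^{(1)},\dots,y^{(t-1)}$, and all parties share unlimited randomness.

Device $m$ accesses its features through at most $J$ products per round, where $J$ is any constant. A product is either *forward*, $X_mv$, or *backward*, $X_m^{\mathsf T}u$. Its argument may be any measurable function of what the device has seen, including its labels. A full or mini-batch gradient of any generalized linear loss costs one product of each kind.

A protocol is *single-step* if forward products are taken only with vectors broadcast by the PS, at most $J$ per round. General protocols also allow multiple local steps. After round $t$, the PS forms a model $\theta^{(t+1)}$ as an arbitrary function of $y^{(1)},\dots,y^{(t)}$.

### C. Wireless Transmission Model

We consider two classes of uplinks.

*1) Rate-limited uplink.* The channel input is any function of everything seen by all the devices. The output has a density $p_t(\cdot\,|\,\text{input})$ with respect to a probability law $Q_t$ that does not depend on the input. With probability tending to one,

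$$\log p_t(y^{(t)}\,|\,\text{input})\le NR_t+o(N). \tag{2}$$

A digital link with $e^{NR_t}$ messages satisfies (2) with $Q_t$ uniform.

Consider also a Gaussian multiple-access channel with $s=O(N)$ uses per round and noise variance $\sigma_e^2$. Suppose the superposed signal has energy at most $(1+o(1))\,s\sigma_e^2\,\mathsf{snr}_t$. Taking $Q_t=\mathcal N(0,\sigma_e^2(1+\mathsf{snr}_t)I)$ gives (2) with

$$R_t=\frac{s}{2N}\log(1+\mathsf{snr}_t). \tag{3}$$

An additional $o(N)$ side bits do not affect (2). This class therefore contains the schemes of [1], [2] under any fixed power schedule.

*2) Linear uplink.* The protocol is single-step, $s=N/k$ for an integer $k$, and

$$y^{(t)}=\sum_{m,l}A^{(t)}_{m,l}X_m^{\mathsf T}u^{(t)}_{m,l}+\mathcal N(0,\sigma_e^2I_s). \tag{4}$$

The sum runs over the backward products of the round, which may repeat earlier ones. The PS chooses the $s\times N$ matrices adaptively. We require only that $\|A^{(t)}_{m,l}\|$, $\|u^{(t)}_{m,l}\|$ and $1/\sigma_e$ be polynomially bounded in $N$.

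## III. Probability Model of the Gradients

### A. A Scalar Channel

For $D\in[0,1]$, let $\omega\sim\mathcal N(0,1-D)$ and $z\,|\,\omega\sim\mathcal N(\omega,\sigma^2+D)$, and let $b$ be the label of $z$. Define

$$\psi_D(b,\omega)=\frac{\mathbb E[z-\omega\,|\,b,\omega]}{\sigma^2+D},\qquad \Gamma(D)=\alpha\,\mathbb E\,\psi_D^2,\qquad \varphi(D)=\frac1{1+\Gamma(D)}. \tag{5}$$

By Lemma 2, $\Gamma$ is bounded, continuous and nonincreasing. Let $D_*$ be the largest fixed point of $\varphi$ in $[0,1]$.

For achievability only, we assume that each $\psi_D$ is Lipschitz in $\omega$, uniformly in $b$. This holds when the label likelihood is log-concave in $z$, as in both examples above.

### B. Temporal Structure

By Gram–Schmidt and padding with dummy products, we may assume that each device performs its products in a fixed order. We may also assume that its forward arguments $v_i$ are orthonormal, and likewise its backward arguments $u_j$. In a single-step protocol, the $v_i$ remain known to the PS.

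Fix a device and omit its index. The next lemma attaches a vector $h_i$ to each $v_i$ and a vector $g_j$ to each $u_j$. Just before a given product, let $\mathcal V$ and $\mathcal U$ be the spans of the earlier forward and backward arguments, and put

$$a_i=\frac{\langle v_i,\theta\rangle}{\sqrt N},\qquad e=P_{\mathcal V}^\perp\theta,\qquad \Delta=\sigma^2+\frac{\|e\|^2}N,\qquad \zeta=\frac{z-\sum_i a_ih_i}{\Delta}.$$

**Lemma 1.** *One can attach $h$ to each new forward argument $v$, and $g$ to each new backward argument $u$, so that conditionally on $\theta,z,b$ and the past of all devices,*

$$h\sim\mathcal N\big(a\zeta,\,(1-a^2/\Delta)I\big),\qquad a=\langle v,\theta\rangle/\sqrt N, \tag{6}$$

$$g\sim\mathcal N\big(c\,\theta,\,I-ee^{\mathsf T}/(N\Delta)\big),\qquad c=\langle u,\zeta\rangle/\sqrt N. \tag{7}$$

*With sums over earlier products,*

$$Xv=P_{\mathcal U}^\perp h+\sum_j\langle g_j,v\rangle u_j,\qquad X^{\mathsf T}u=P_{\mathcal V}^\perp g+\sum_i\langle h_i,u\rangle v_i. \tag{8}$$

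*Proof:* See Appendix A.

Each gradient thus amounts to a new Gaussian observation of $\theta$. Apart from a rank-one correction, the protocol affects that observation only through the scalar $c$. We call the numbers $a$ and $c$ *gains*.

## IV. Gradient Aggregation Algorithm

### A. Algorithm Design

We describe an uplink by weights $w_{t,0},\dots,w_{t,t-1}$ that sum to one. For a rate-limited uplink, set $\delta_0=1$, $\delta_i=1-e^{-2R_i}$ and

$$w_{t,i}=\delta_i\prod_{l=i+1}^{t-1}(1-\delta_l). \tag{9}$$

For a linear uplink, set $w_{t,i}=1/k$ for $\max(1,t-k)\le i<t$, and put any remaining weight on $i=0$. In both cases, define

$$D_t=\sum_{i=0}^{t-1}w_{t,i}V_i,\qquad V_0=1,\qquad V_i=\varphi(D_i)\ \ (i\ge1). \tag{10}$$

With the weights (9), this is (1). For a linear uplink, $D_t$ is the average of $V_{t-1},\dots,V_{t-k}$, where $V_i=1$ for $i\le0$. By induction, $D_t$ is nonincreasing and $D_t\ge D_*$.

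### B. Overall Algorithm

**Algorithm 1.** Start from $\theta^{(1)}=0$. In round $t$:

1. Device $m$ computes, with $\psi$ acting entrywise,
$$r_m^{(t)}=\psi_{D_t}\Big(b_m,\ \frac{X_m\theta^{(t)}}{\sqrt N}-\sum_{i=1}^{t-1}w_{t,i}V_i\,r_m^{(i)}\Big),\qquad x_m^{(t)}=V_t\Big(\frac{X_m^{\mathsf T}r_m^{(t)}}{\sqrt N}-\frac{\theta^{(t)}}M\Big).$$
2. The uplink delivers an estimate $\hat x^{(t)}$ of the aggregate $x^{(t)}=\sum_mx_m^{(t)}$.
3. The PS broadcasts $\theta^{(t+1)}=\theta^{(t)}+\hat x^{(t)}$.

In degenerate cases we reuse the previous vector. That is, we set $\theta^{(t+1)}=\theta^{(t)}$ if $D_{t+1}=D_t$, and $r^{(t)}=r^{(t-1)}$ if $V_t=V_{t-1}$, with $r^{(0)}=0$.

Step 2 uses one of three links. We write $f\approx f'$ if $\|f-f'\|/\sqrt N\to0$ in probability.

*Analog link.* Let $A$ be a fresh, uniformly random $s\times N$ matrix with orthonormal rows. Device $m$ sends $\lambda Ax_m^{(t)}$, where $\lambda^2=\sigma_e^2\mathsf{snr}_t/(D_t-V_t)$. The PS sets $\hat x^{(t)}=\frac{\mathsf{snr}_t}{1+\mathsf{snr}_t}A^{\mathsf T}y^{(t)}/\lambda$. If $\|x^{(t)}\|^2/N\to D_t-V_t$, rotation invariance and the law of large numbers give

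$$\hat x^{(t)}\approx\delta_tx^{(t)}+\sqrt{\delta_t(1-\delta_t)(D_t-V_t)}\;\nu_t. \tag{11}$$

Here $\nu_t$ is a fresh standard Gaussian vector and $\delta_t=\frac sN\frac{\mathsf{snr}_t}{1+\mathsf{snr}_t}$. We use this $\delta_t$ in (9). When $s=N$, it equals $1-e^{-2R_t}$ for the rate (3).

*Digital link.* An encoder that knows $x^{(t)}$ selects the best aligned of $\lfloor e^{NR_t}\rfloor$ fresh random unit vectors. The best correlation tends to $\sqrt{1-e^{-2R_t}}$ [19]. Scaling that vector by $\sqrt{N\delta_t(D_t-V_t)}$ gives (11) with $\delta_t=1-e^{-2R_t}$.

*Cyclic link.* Split the coordinates into $k$ equal blocks. The devices send block $t\bmod k$ with vanishing noise, and $\hat x^{(t)}$ is zero elsewhere. This has the form (4), since the PS can supply the term in $\theta^{(t)}$ itself.

## V. Convergence Analysis

### A. State Evolution

**Theorem 1.** *With any of the three links and the corresponding weights, Algorithm 1 satisfies $\|\theta^{(t)}-\theta\|^2/N\to D_t$ and $\|x^{(t)}\|^2/N\to D_t-V_t$ in probability, for every $t$.*

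*Proof:* See Appendix B.

Under (11), the proof also shows that $x^{(t+1)}$ is asymptotically $(1-\delta_t)x^{(t)}$ plus an independent Gaussian vector. This is the autoregressive form postulated for amplitudes in [2], with a coefficient set by the channel. Nevertheless, $x^{(t+1)}$ is asymptotically orthogonal to $\hat x^{(1)},\dots,\hat x^{(t)}$, because the model update has already absorbed the predictable part.

### B. Optimality

To treat local steps, define $d_t$ recursively as the smallest solution in $[0,1]$ of

$$d=\sum_{i=0}^{t-1}\frac{w_{t,i}}{1+(1-\frac1M)\Gamma_i+\frac1M\Gamma(d)},\qquad \Gamma_0=0,\quad\Gamma_i=\Gamma(d_i). \tag{12}$$

Since $\Gamma$ is bounded and continuous, $d_t\to D_t$ as $M\to\infty$. The following is our main theorem.

**Theorem 2.** *Fix $\varepsilon>0$.*

*(a) Every single-step protocol over a rate-limited or linear uplink satisfies*

$$\mathbb P\big(\|\theta^{(T+1)}-\theta\|^2/N<D_{T+1}-\varepsilon\big)\to0 .$$

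*(b) Every protocol over a rate-limited uplink, with or without local steps, satisfies the same bound with $d_{T+1}$ in place of $D_{T+1}$.*

*Proof:* See Appendix C.

Together, Theorems 1 and 2 show that (10) is the optimal single-step learning curve, and that one algorithm attains it in all rounds simultaneously.

### C. Convergence Rate and Communication Cost

Take $b=z$ and $\alpha\ge1$. Let $\theta_{\rm opt}$ minimize the ridge loss $\|b-X\vartheta/\sqrt N\|^2+\sigma^2\|\vartheta\|^2$. Let $\kappa$ be the limiting condition number of this loss, and define $q$ from it:

$$\kappa=\frac{(\sqrt\alpha+1)^2+\sigma^2}{(\sqrt\alpha-1)^2+\sigma^2},\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

Every $\kappa>1$ arises in this way. Let $\epsilon_T$ be the infimum of the attainable large-system values of $\|\theta^{(T+1)}-\theta_{\rm opt}\|^2/N$. The *optimal contraction factor* is $\varrho=\liminf_{T\to\infty}\epsilon_T^{1/T}$.

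**Theorem 3.** *(a) For single-step protocols at constant rate $R>0$,*

$$\varrho=q^2+(1-q^2)e^{-2R}. \tag{13}$$

*(b) With $M\ge2$ devices, local steps increase $1-\varrho$ by a factor of at most $1/(1-q^2/M)\le M/(M-1)$.*

*(c) For a linear uplink, $\varrho$ is the root in $(0,1)$ of $q^2\sum_{j=1}^k\varrho^{-j}=k$.*

*Proof:* See Appendix D.

Formula (13) interpolates between the conjugate-gradient factor $q^2$ and the rate-distortion factor $e^{-2R}$. In contrast to the setting of [9], every finite rate incurs a loss. Over the air with $s=N$, the formula reads $\varrho=(1+q^2\mathsf{snr})/(1+\mathsf{snr})$. Since it holds for a random quadratic loss, it is also a lower bound for worst-case smooth, strongly convex losses.

In part (c), $1-\varrho\sim2(1-q^2)/(k+1)$ as $\kappa\to\infty$. Compression by a factor $k$ thus multiplies the number of rounds by $(k+1)/2$, whereas Algorithm 1 with fresh random projections pays a factor $k$. A similar twofold gain is known for serial decoding schedules [20].

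We now return to general labels.

**Theorem 4.** *Let $D\in(D_*,1)$. Over all $T$ and all single-step protocols with limiting error at most $D$,*

$$\inf\sum_{t=1}^TR_t=\frac12\int_D^1\frac{du}{u-\varphi(u)}. \tag{14}$$

*On the Gaussian multiple-access channel with any fixed $s/N\in(0,1]$, the infimum of the total received energy per parameter, over deterministic power schedules, is $2\sigma_e^2$ times (14). The analog link approaches this value.*

*Proof:* See Appendix E.

For ridge regression, (14) shows that reaching $\|\vartheta-\theta_{\rm opt}\|^2/N\le\epsilon$ costs asymptotically $\frac{(\sqrt\kappa+1)^2}{8\sqrt\kappa}\log\frac1\epsilon$ nats per parameter as $\epsilon\to0$.

## VI. Conclusion

We determined the optimal learning curve, contraction factor and communication cost of gradient-based FEEL over a limited uplink. The temporal law of the gradients was derived from the data model, and the converse covers every way of exploiting it within the protocols of Section II.

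The results assume isotropic Gaussian features, a Gaussian prior, and a number of products that stays fixed as $N$ grows. On the multiple-access channel, tightness refers to received power. Under separate transmit-power constraints the converse still holds, but we do not claim that it is attained. For $s<N$ at intermediate SNR, our scheme for attaining (1) requires a joint encoder. Sparse priors are not covered.

## Appendix A: Some Useful Lemmas

*Proof of Lemma 1.* First let $\mathcal U,\mathcal V$ be deterministic, and condition on $\theta$. The pair $(P_{\mathcal U}^\perp XP_{\mathcal V}^\perp,\,P_{\mathcal U}^\perp n)$ is independent of $XP_{\mathcal V}$, $P_{\mathcal U}X$ and $P_{\mathcal U}n$. Given these three, $z$ reveals only

$$P_{\mathcal U}^\perp\big(z-XP_{\mathcal V}\theta/\sqrt N\big)=P_{\mathcal U}^\perp Xe/\sqrt N+\sigma P_{\mathcal U}^\perp n.$$

Inductively, $P_{\mathcal U}^\perp Xv_i=P_{\mathcal U}^\perp h_i$, so the left side equals $\Delta P_{\mathcal U}^\perp\zeta$. By Gaussian regression, the conditional law of $P_{\mathcal U}^\perp XP_{\mathcal V}^\perp$ is that of

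$$P_{\mathcal U}^\perp\Big[\zeta e^{\mathsf T}/\sqrt N+\tilde X\big(P_{\mathcal V}^\perp-ee^{\mathsf T}/(N\Delta)\big)^{1/2}\Big],$$

where $\tilde X$ is a fresh standard Gaussian matrix. The same holds for adaptive arguments and several devices, because each argument is a function of variables already conditioned on.

With fresh standard Gaussian vectors $h',g'$, define

$$h=P_{\mathcal U}^\perp Xv+P_{\mathcal U}\big(a\zeta+\sqrt{1-a^2/\Delta}\,h'\big),\qquad g=P_{\mathcal V}^\perp X^{\mathsf T}u+P_{\mathcal V}(c\theta+g').$$

These have the laws (6) and (7), and they reveal nothing about $X$ beyond the product. For a new $v$ and an earlier $u_j$, we have $\langle Xv,u_j\rangle=\langle g_j,v\rangle$. Likewise, $\langle X^{\mathsf T}u,v_i\rangle=\langle h_i,u\rangle$. This gives (8). ∎

**Lemma 2.** *Let $h_1,\dots,h_I$ be independent standard Gaussian scalars. Let $z$ equal $\sum_ia_ih_i$ plus an independent centered Gaussian of variance at least $\sigma^2$, and let $b$ be its label. Put*

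$$\Delta_i=\operatorname{Var}(z\,|\,h_{\le i}),\qquad\zeta_i=\Big(z-\sum_{l\le i}a_lh_l\Big)\Big/\Delta_i,\qquad r_i=\mathbb E[\zeta_i\,|\,b,h_{\le i}].$$

*Then $\mathbb E[r_I\,|\,b,h_{\le i}]=r_i$. Moreover, $\mathbb Er_I^2$ is continuous in $(\Delta_0,a_1,\dots,a_I)$, and it equals $\Gamma(\Delta_I-\sigma^2)/\alpha$ when $\Delta_0=1+\sigma^2$. In particular, $\Gamma$ is continuous, nonincreasing and at most $\alpha/\sigma^2$.*

*Proof.* Gaussian regression gives $\mathbb E[\zeta_I\,|\,z,b,h_{\le i}]=\zeta_i$, which implies the martingale identity. The pair $(z,b)$ depends on the $h_i$ only through $\sum_ia_ih_i$, so the formula for $\mathbb Er_I^2$ follows from (5).

The law of $(z,b,h_{\le I})$ is continuous in total variation, and $z$ has locally bounded fourth moment. By truncation, the minimum mean-squared error of $z$ given $(b,h_{\le I})$ is continuous. That error equals $\Delta_I-\Delta_I^2\,\mathbb Er_I^2$. Finally, Jensen's inequality gives $\mathbb Er_i^2\le\mathbb Er_I^2\le1/\Delta_I$. ∎

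We next freeze the gains. Consider the random list formed by $\Delta_0=\sigma^2+\|\theta\|^2/N$ and all gains of all devices. For a possible value $\pi$ of this list, let $\mathbb P_\pi$ be the law obtained by running the same protocol through (8), with three changes:

- $z\sim\mathcal N(0,\Delta_0I)$, with $\Delta_0$ taken from $\pi$.
- Each $h$ follows (6), with $a$, $\Delta=\Delta_0-\sum_ia_i^2$ and $\zeta$ computed from $\pi$.
- Each $g\sim\mathcal N(c\theta,I)$, with $c$ taken from $\pi$.

For a linear uplink, (8) expresses $y^{(t)}$ as noise plus a combination of boundedly many vectors $A^{(t)}_{m,l}g_j$ and $A^{(t)}_{m,l}v_i$. We include the coefficients of this combination in $\pi$ and freeze them too.

Under $\mathbb P_\pi$, the family consisting of $\theta$ and all the $g$'s is independent of the $M$ *sample arrays* $(z_m,b_m,h_{m,1},h_{m,2},\dots)$. These arrays are mutually independent, and their rows are independent copies of the variables in Lemma 2. The *realized gains*, defined by the inner products in (6) and (7), need not agree with $\pi$.

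**Lemma 3.** *Let $\mathcal B_N$ be events determined by $\theta$ and the run of the protocol, with $\inf_N\mathbb P(\mathcal B_N)>0$. There are a constant $C$, deterministic values $\pi_N$ with bounded gains and $\Delta_0\to1+\sigma^2$, and events $\mathcal E_N\subset\mathcal B_N$ such that, for large $N$,*

$$\mathbb P_{\pi_N}(\mathcal E_N)\ge N^{-C}.$$

*On $\mathcal E_N$, the vectors $\theta,z,g,h$ have norms at most $C\sqrt N$, the realized gains and $\Delta_0$ are within $1/N$ of $\pi_N$, and (2) holds if the uplink is rate-limited.*

*Proof.* By induction in (6) and (7), with probability tending to one the norm bounds hold, the gains are bounded, and $|\Delta_0-1-\sigma^2|\le N^{-1/3}$. We may also require (2). For a linear uplink, we instead require the channel noise to have norm at most $2\sigma_e\sqrt N$. Its coefficients are polynomially bounded on this event.

Partition the possible values of the list into polynomially many cells of diameter $N^{-C'}$, with $C'$ large. Some cell, intersected with $\mathcal B_N$ and the requirements above, has inverse-polynomial probability. Call this intersection $\mathcal E_N$, and let $\pi_N$ be a value that the list takes on it.

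The laws $\mathbb P$ and $\mathbb P_{\pi_N}$ differ in only boundedly many Gaussian kernels. The density in (7) is at most $\sqrt{\Delta/\sigma^2}$ times that of $\mathcal N(c\theta,I)$. After this replacement, the variances of $z,g,h$ are bounded below, so on $\mathcal E_N$ their log densities have derivatives $O(N)$ in the frozen parameters. For the kernels (4), the derivatives are polynomially bounded. Hence $d\mathbb P/d\mathbb P_{\pi_N}=O(1)$ on $\mathcal E_N$. ∎

Pass to a subsequence along which the gains in $\pi_N$ converge. Using the limiting gains of device $m$ in rounds $1,\dots,t$, define

$$d_{m,t}=1-\sum a_i^2,\qquad\gamma_{m,t}=\sum c_j^2,\qquad\gamma_{m,0}=0.$$

In the next two lemmas, an event is *negligible* if its $\mathbb P_{\pi_N}$-probability is $e^{-\Omega(N)}$. Finitely many negligible events cannot cover $\mathcal E_N$.

**Lemma 4.** $\gamma_{m,t}\le\Gamma(d_{m,t})/M$.

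*Proof.* Apply the notation of Lemma 2 to each row of device $m$, with $I$ its number of forward products through round $t$. Suppose $u_j$ is chosen after $i\le I$ forward products. On $\mathcal E_N$, we have $c_j=\langle u_j,\zeta_i\rangle/\sqrt N+o(1)$.

By (8), $u_j$ depends on this device's sample array only through $(b,h_{\le i})$. Condition on these vectors and on $u_j$. By Lemma 2, the entries of $f=\zeta_i-r_I$ are then independent and centered. Unconditionally, they are independent, identically distributed and uniformly sub-Gaussian.

Write $f=f'+f''$, where $f'$ is obtained by truncating the entries at level $L$ and conditionally recentering them. Fix $\varepsilon>0$. For large $L$, the event $\|f''\|>\varepsilon\sqrt N$ is negligible by Bernstein's inequality. The event $|\langle u_j,f'\rangle|>\varepsilon\sqrt N$ is negligible by Hoeffding's inequality. By Lemma 2 and Bernstein's inequality, so is $\|r_I\|^2/N>\Gamma(d_{m,t})/M+\varepsilon$.

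At a point of $\mathcal E_N$ outside all these events, $c_j=\langle u_j,r_I\rangle/\sqrt N+O(\varepsilon)$ for every $j$. The $u_j$ are orthonormal, so Bessel's inequality gives $\gamma_{m,t}\le\Gamma(d_{m,t})/M+O(\varepsilon)$. ∎

**Lemma 5.** *Let $\mathcal S$ consist of the sample arrays, the shared randomness and a fixed subset of the $g$'s. Under $\mathbb P_{\pi_N}$, write the law of $\theta$ given $\mathcal S$ and all $g$'s of rounds $1,\dots,i$ as $\mathcal N(\mu_i,V_i'I)$. For any estimator $\tilde\theta$ based on $\mathcal S$ and $y^{(1)},\dots,y^{(t-1)}$, and any $\varepsilon>0$, the event*

$$\mathcal E_N\cap\Big\{\|\tilde\theta-\theta\|^2/N\le\sum_{i<t}w_{t,i}V_i'-\varepsilon\Big\}$$

*is negligible.*

*Proof.* Condition on $\mathcal S$. The increment $\mu_i-\mu_{i-1}$ has law $\mathcal N(0,(V'_{i-1}-V'_i)I)$ and is independent of all $g$'s and channel outputs of earlier rounds. Similarly, $\theta-\mu_{t-1}\sim\mathcal N(0,V'_{t-1}I)$ is independent of rounds $1,\dots,t-1$.

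*Rate-limited uplink.* Replace the output by an erasure symbol whenever (2) fails. This does not affect $\mathcal E_N$. The channel in round $i$ now has density at most $B_i=2e^{NR_i+o(N)}$ with respect to a probability law $Q_i'$.

For $p>1$ and a random vector with density $f$ on $\mathbb R^N$, define the Rényi entropy power $\mathsf N_p=\|f\|_p^{-2p/(N(p-1))}$. Set $\mathsf N_p=0$ if there is no density. For $\mathcal N(0,vI)$, it equals $2\pi p^{1/(p-1)}v$. Bobkov and Marsiglietti [21] proved that independent $Y,Y'$ satisfy

$$\mathsf N_p(Y+Y')^{(p+1)/2}\ge\mathsf N_p(Y)^{(p+1)/2}+\mathsf N_p(Y')^{(p+1)/2}. \tag{15}$$

If one summand has no density, this follows from Young's inequality.

Let $f$ be the density of $\mu_i$ given the earlier outputs, and let $f^+$ be its density after $y^{(i)}$ is observed. Let $\ell(y|x)\le B_i$ be the density of $y^{(i)}$ given the earlier outputs and $\mu_i=x$. By Jensen's inequality,

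$$\mathbb E\|f^+\|_p=\int\|f\,\ell(y|\cdot)\|_p\,dQ_i'(y)\le B_i^{(p-1)/p}\|f\|_p.$$

By Markov's inequality, for any $\eta>0$, outside a negligible event the observation multiplies $\mathsf N_p$ by at least $e^{-2R_i-\eta}$.

Alternate this bound with (15) for the increments, and finally apply (15) to $\theta=\mu_{t-1}+(\theta-\mu_{t-1})$. This gives a deterministic lower bound on the entropy power of $\theta$ given the outputs. As $p\downarrow1$ and $\eta\downarrow0$, the bound tends to $2\pi e\,(n_{t-1}+V'_{t-1})$, where

$$n_0=0,\qquad n_i=e^{-2R_i}(n_{i-1}+V'_{i-1}-V'_i).$$

By (9), $n_{t-1}+V'_{t-1}=\sum_iw_{t,i}V'_i$.

A ball of radius $\sqrt{ND}$ has volume at most $(2\pi eD)^{N/2}$. By Hölder's inequality, its conditional probability is at most $(2\pi eD/\mathsf N_p)^{N(p-1)/(2p)}$. For $D=\sum_iw_{t,i}V_i'-\varepsilon$ and sufficiently small fixed $p-1$ and $\eta$, this is exponentially small.

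*Linear uplink.* The outputs are adaptively chosen linear Gaussian measurements. The posterior of $\theta$ is therefore Gaussian, with the covariance $\Sigma\preceq I$ of the nonadaptive experiment that uses the realized matrices.

In that experiment, regress the estimation error on the independent vectors $\mu_i-\mu_{i-1}$ and $\theta-\mu_{t-1}$. Only $(t-i)s$ output coordinates depend on the $i$-th increment. Its coefficient matrix is thus $I-L_i$ with $\operatorname{rank}L_i\le(t-i)s$. Since $\|I-L_i\|_F^2\ge N-\operatorname{rank}L_i$,

$$\frac{\operatorname{tr}\Sigma}N\ge V'_{t-1}+\sum_{i=1}^{t-1}(V'_{i-1}-V'_i)\Big(1-\frac{t-i}k\Big)_+=\sum_{i<t}w_{t,i}V'_i.$$

Among balls of a given radius, the one centered at the mean has the largest Gaussian measure. Gaussian norm concentration completes the proof. ∎

## Appendix B: Proof of Theorem 1

The aggregate does not depend on how the rows are distributed, so we apply Lemma 1 to the whole matrix $X$. The arguments $v_i$ and $u_j$ are obtained by orthonormalizing the distinct nonzero vectors $\theta^{(t)}$ and $r^{(t)}$, respectively. Below, $O_P(1)$ denotes a term whose norm is bounded in probability.

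By (7), $g_j=c_j\theta+\xi_j+O_P(1)$ with fresh standard Gaussian vectors $\xi_j$. By (6), a forward product changes $\zeta$ by a bounded multiple of a fresh standard Gaussian vector. Hence $\langle u_j,\zeta\rangle=\sqrt Nc_j+O_P(1)$ at all times after $u_j$ is chosen.

It follows that $\langle h_i,u_j\rangle=c_j\langle\theta,v_i\rangle+O_P(1)$ if $u_j$ precedes $v_i$. If $v_i$ precedes $u_j$, then $\langle\xi_j,v_i\rangle=O_P(1)$. Substituting in (8) gives

$$Xv_i=h_i+\sum_j\langle\xi_j,v_i\rangle u_j+O_P(1), \tag{16}$$

$$X^{\mathsf T}u_j=c_jP_{\mathcal V}^\perp\theta+\xi_j+\sum_i\langle h_i,u_j\rangle v_i+O_P(1), \tag{17}$$

where $\mathcal V$ and the sums now include all products performed so far.

We prove by induction that the gains converge to constants, that $\sum_{j\le t}c_j^2\to\Gamma(D_t)$, and that

$$\frac{\langle\theta^{(i)},\theta\rangle}N\to1-D_i,\qquad\frac{\langle\theta^{(i)},\theta^{(t)}\rangle}N\to1-D_i\quad(i\le t), \tag{18}$$

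$$\langle\xi_j,\theta^{(t)}\rangle=\sum_{i=1}^{t-1}w_{t,i}\langle\xi_j,\mu_i\rangle+o_P(N), \tag{19}$$

$$r^{(t)}\approx\sqrt N\sum_{j\le t}c_ju_j,\qquad\theta^{(t)}+x^{(t)}\approx\mu_t:=V_t\sum_{j\le t}c_j(c_j\theta+\xi_j). \tag{20}$$

Here backward products are indexed by round, with $c_j=0$ for a reused vector. With the limiting gains, $\mu_t$ is the posterior mean of $\theta$ given the observations $c_j\theta+\xi_j$, $j\le t$, and the posterior variance is $V_t$.

For $t=1$, (18) and (19) are trivial. Assume them for $t$, and assume (20) for earlier rounds.

*Forward product.* By (18), $P_{\mathcal V}\theta\approx\theta^{(t)}$, and the $a_i$ converge with $\sum_ia_i^2\to1-D_t$. Equations (16), (19) and (20) give

$$X\theta^{(t)}/\sqrt N\approx\sum_ia_ih_i+\sum_{i=1}^{t-1}w_{t,i}V_ir^{(i)}.$$

The algorithm subtracts the second sum. By the Lipschitz assumption, $r^{(t)}\approx\psi_{D_t}(b,\sum_ia_ih_i)$. This also holds for a reused vector, since the corresponding martingale increment in Lemma 2 then has zero variance.

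*Backward product.* Replacing the gains in (6) by their limits changes the $h_i$ by $o_P(\sqrt N)$ and makes the rows independent given $\theta$. Lemma 2 and the law of large numbers yield, for $i\le t$ and every $h$ generated so far,

$$\frac{\langle r^{(i)},r^{(t)}\rangle}N\to\Gamma(D_i),\qquad\frac{\langle r^{(i)},\zeta\rangle}N\to\Gamma(D_i),\qquad\frac{\langle h,r^{(t)}\rangle}N\to0.$$

Hence $\langle u_j,r^{(t)}\rangle/\sqrt N=c_j+o_P(1)$. This proves the claims about the $c_j$ and the first part of (20). By (17),

$$X^{\mathsf T}r^{(t)}/\sqrt N\approx\Gamma(D_t)(\theta-\theta^{(t)})+\sum_{j\le t}c_j\xi_j.$$

Since $V_t(1+\Gamma(D_t))=1$, the second part of (20) follows.

*Uplink.* Up to $o_P(\sqrt N)$, each $\theta^{(i)}$ with $i\le t$ is a linear function of earlier $\mu$'s and independent noise. It is therefore asymptotically orthogonal to $\theta-\mu_t$. Together with (18) and (20), this gives

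$$\frac{\langle x^{(t)},\theta^{(i)}\rangle}N\to0,\qquad\frac{\|x^{(t)}\|^2}N\to D_t-V_t,\qquad\frac{\langle x^{(t)},\theta\rangle}N\to D_t-V_t.$$

Under (11), both $\|\theta^{(t+1)}\|^2/N$ and $\langle\theta^{(t+1)},\theta\rangle/N$ tend to $1-D_t+\delta_t(D_t-V_t)=1-D_{t+1}$. The rest of (18), and (19), follow for $t+1$ because $\nu_t$ is fresh.

With the cyclic link, each block of $\theta^{(t+1)}$ agrees asymptotically with $\mu_i$, where $i$ is the round of its last update and $\mu_0=0$. Averaging over the blocks gives (18) and (19) for $t+1$.

This completes the induction. The theorem follows from (18) and the last display. ∎

## Appendix C: Proof of Theorem 2

Add a round $T+1$ in which the PS broadcasts $\theta^{(T+1)}$ and every device takes the forward product with it. Suppose the claim fails along a subsequence. Apply Lemma 3 to the event that the error is below the claimed bound by more than $\varepsilon$. Since $\theta^{(T+1)}$ lies in every device's span $\mathcal V$, each $d_{m,T+1}$ is below that bound by at least $\varepsilon$.

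For device $m$ and round $t$, form $\tilde\theta=\sqrt N\sum_ia_iv_i$, using the frozen gains and the forward arguments through round $t$. On $\mathcal E_N$, its error is $d_{m,t}+o(1)$. Because $\mathcal E_N$ is not negligible, Lemma 5 gives

$$d_{m,t}\ge\lim_N\sum_{i<t}w_{t,i}V_i' \tag{21}$$

whenever $\tilde\theta$ is a function of $\mathcal S$ and $y^{(1)},\dots,y^{(t-1)}$.

*Part (a).* The PS knows the $v_i$, so $\mathcal S$ need not contain any $g$. Then $V_i'\to1/(1+\sum_m\gamma_{m,i})$, and in particular $V_0'=1$.

Assume inductively that $d_{m,i}\ge D_i$ for all $m$ and $1\le i<t$. Lemma 4 and the monotonicity of $\Gamma$ give $\lim V_i'\ge\varphi(D_i)$. By (21) and (10), $d_{m,t}\ge D_t$. At $t=T+1$, this is a contradiction.

*Part (b).* Include in $\mathcal S$ the $g$'s of device $m$ through round $t$. By (8), $\tilde\theta$ is a function of the required variables, and

$$V_i'\to\Big(1+\gamma_{m,t}+\sum_{m'\ne m}\gamma_{m',i}\Big)^{-1}.$$

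Let $G_t(d)$ denote the right side of (12). Assume inductively that $d_{m',i}\ge d_i$ for all $m'$ and $1\le i<t$. Then Lemma 4 and (21) give $d_{m,t}\ge G_t(d_{m,t})$.

Since $G_t$ is continuous and $G_t(0)>0$, it has a fixed point in $[0,d_{m,t}]$. Thus $d_{m,t}\ge d_t$, which is again a contradiction at $t=T+1$. ∎

## Appendix D: Proof of Theorem 3

For $b=z$, we have $\Gamma(D)=\alpha/(\sigma^2+D)$. Thus $\varphi(D)=(\sigma^2+D)/(\alpha+\sigma^2+D)$, which is strictly increasing and concave, with the unique fixed point $D_*$ in $[0,1]$.

Given the data, $\theta$ is Gaussian with mean $\theta_{\rm opt}$ and covariance $(I+X^{\mathsf T}X/(N\sigma^2))^{-1}$. By the Marchenko–Pastur law, the normalized trace of this covariance tends to $D_*$. The output of a protocol is independent of $\theta$ given the data. Hence

$$\frac{\|\theta^{(T+1)}-\theta\|^2}N=(1+o_P(1))\frac{\|\theta^{(T+1)}-\theta_{\rm opt}\|^2}N+D_*+o_P(1).$$

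Theorems 1 and 2 give $\epsilon_T=D_{T+1}-D_*$ in parts (a) and (c), and $\epsilon_T\ge d_{T+1}-D_*$ in part (b).

Put $S=\alpha+\sigma^2+D_*$. The fixed-point equation reads $S+\alpha/S=\alpha+1+\sigma^2$. The definition of $q$ gives $q+1/q=(\alpha+1+\sigma^2)/\sqrt\alpha$. Since $S>\sqrt\alpha$, we obtain $q=\sqrt\alpha/S$ and

$$\varphi'(D_*)=\alpha/S^2=q^2.$$

*Parts (a) and (c).* The sequence $e_t=D_t-D_*$ is positive and decreases to zero. For the two uplinks, (10) gives respectively

$$e_{t+1}=\big(1-\delta+\delta q^2+o(1)\big)e_t,\qquad e_t=\frac{q^2+o(1)}k\sum_{j=1}^ke_{t-j},$$

where $\delta=1-e^{-2R}$. Comparison with linear recursions having constant positive coefficients yields the stated factors.

*Part (b).* Here $G_t$ is concave and positive at zero, so its fixed point is unique. Induction gives $G_t(D_*)>D_*$ and $G_{t+1}\le G_t$. Hence $d_t>D_*$, and $d_t$ is nonincreasing. Its limit is a fixed point of $\varphi$, and so equals $D_*$.

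Let $e_t=d_t-D_*$. Fix $\eta>0$ and a large $t_0$, and put $S_t=\sum_{t_0<i<t}w_{t,i}e_i$. In (12), bound the terms with $i\le t_0$ below by $w_{t,i}D_*$, and linearize the others at $D_*$. For large $t$,

$$e_t\ge(q^2-\eta)\Big[\Big(1-\frac1M\Big)S_t+\frac{e_t}M\Big].$$

Also, $S_{t+1}=(1-\delta)S_t+\delta e_t$. Combining the two relations and letting $\eta\to0$ gives

$$\liminf_te_t^{1/t}\ge1-\delta+\delta\,\frac{q^2(1-1/M)}{1-q^2/M}=1-\frac{\delta(1-q^2)}{1-q^2/M}.$$

This proves (b). ∎

## Appendix E: Proof of Theorem 4

By Theorem 2, limiting error at most $D$ requires $D_{T+1}\le D$. By (1) and the monotonicity of $\varphi$,

$$2R_t=\int_{D_{t+1}}^{D_t}\frac{du}{u-\varphi(D_t)}\ge\int_{D_{t+1}}^{D_t}\frac{du}{u-\varphi(u)}.$$

Summing over $t$ gives the lower bound in (14). By (3), the received energy in round $t$ is $s\sigma_e^2\mathsf{snr}_t\ge2N\sigma_e^2R_t$, which gives the energy bound.

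Conversely, $u-\varphi(u)$ is continuous and bounded away from zero on $[D,1]$. Take a fine partition $1=D_1>\dots>D_{T+1}=D$, and set

$$\delta_t=\frac{D_t-D_{t+1}}{D_t-\varphi(D_t)}.$$

By Theorem 1, Algorithm 1 with these parameters reaches error $D$. As the mesh tends to zero, the digital link uses rates $R_t=(1+o(1))\delta_t/2$, and the analog link uses energies $(1+o(1))N\sigma_e^2\delta_t$, uniformly in $t$. Finally, $\sum_t\delta_t$ is a Riemann sum for $\int_D^1du/(u-\varphi(u))$. ∎
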